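# Learning Goals Without Learning Beliefs: The Sample Complexity of Choice Between Partial Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bootstrapped return model of Marklund and Van Roy, a human scores a partial trajectory by its rewards plus a value assigned to its final state. The reward function encodes goals, the value function encodes beliefs, and unlimited choice data tell the two apart. But goals are often simple where beliefs are not. We ask whether an agent can learn the goals from too few choices to learn the beliefs.

It can, and we determine how few. Suppose the reward function is one of $2^d$ candidates, the value function is an arbitrary function on $N$ states with span at most $B$, and queries come from an unknown distribution that separates the candidates by a gap $\epsilon$. If $2B/\epsilon$ is not an integer, the worst-case number of choices required is of order

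$$d^{1/k}N^{1-1/k},\qquad k=\lceil 2B/\epsilon\rceil .$$

The rate is always sublinear in $N$, and the scale of the human's beliefs sets its exponent.

The rate is attained by linking queries into chains along which values telescope, and neither $B$ nor $\epsilon$ needs to be known. Maximum likelihood, by contrast, can require linearly many choices. The matching lower bound holds for humans with coherent beliefs who compare two independent rollouts from a common start state.

## 1 Introduction

A common way to communicate goals to an AI agent is to choose between pairs of partial trajectories (Christiano et al., 2017). Such choices also reflect what the human expects to happen afterwards (Knox et al., 2024; Dandekar et al., 2025). An agent that mistakes these expectations for goals can be badly misaligned (Marklund et al., 2025).

Marklund and Van Roy (2024) model this by scoring each partial trajectory with its bootstrapped return $\sum_{t<T} r(s_t,a_t)+V(s_T)$. Their Alignment Theorem shows that preferences between all partial trajectories determine the human's goals, whether or not the beliefs behind $V$ are correct. Their algorithm fits $r$ and $V$ together by maximum likelihood. In their experiments, learning slows when $V$ is scaled up. It speeds up when the compared trajectories end in the same state, because the values then cancel, as Knox et al. (2024) had observed.

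Fitting both functions is costly when $V$ is far more complex than $r$. In chess, the goal takes a sentence to state, while a player's evaluation of positions takes years to acquire. Cancellation offers little help, since two rollouts in a large state space seldom end in the same place. Must the agent then gather enough data to learn the beliefs before it can trust what it has learned about the goals?

An example suggests not. A courier robot can take a highway or a side road, and each route ends at one of $N$ junctions. The human attaches reward $+1$ or $-1$ to the highway and $0$ to the side road. The human's values for junctions lie in an interval of length $2.5$. In a single query, the log-odds of choosing the highway equal $\pm1$ plus an unknown number in $[-2.5,2.5]$, so their sign does not reveal the goal.

Now suppose three queries happen to link up. The highway of the first ends where the side road of the second does, and likewise for the second and third. When we add the three log-odds, the interior values cancel. The sum is $\pm3$ plus a number that is still in $[-2.5,2.5]$, and its sign reveals the goal. Rewards accumulate along a chain, whereas values do not. If junctions are sampled evenly, chains of length three appear after about $N^{2/3}$ queries, when almost no junction has been seen even once.

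We show that this argument works for general query distributions and that no method improves on it. Table 1 summarizes the result. The example has span $B=2.5$ and gap $\epsilon=2$.

| $2B/\epsilon$ lies in | chain length | order of the number of choices required |
|---|---|---|
| $(0,1)$ | $1$ | $d$ |
| $(1,2)$ | $2$ | $\sqrt{dN}$ |
| $(2,3)$ | $3$ | $d^{1/3}N^{2/3}$ |
| $(k-1,k)$ | $k$ | $d^{1/k}N^{1-1/k}$ |

*Table 1: The worst-case cost of identifying one of $2^d$ reward functions when the value function on $N$ states is unknown.*

Section 2 formulates the problem and states the main theorem. Section 3 presents the learning algorithm and compares it with maximum likelihood. Section 4 gives lower bounds. A closing section discusses related work and limitations. Proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Choice Data

Let $\mathcal S$ and $\mathcal A$ be finite state and action spaces, with $N=|\mathcal S|$. A *query* is a pair $q=(h,h')$ of partial trajectories $h=(s_0,a_0,\dots,s_T)$ and $h'=(s'_0,a'_0,\dots,s'_{T'})$. We write $s^+(q)=s_T$ and $s^-(q)=s'_{T'}$ for their final states. For a reward function $r$, let

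$$x_r(q)=\sum_{t=0}^{T-1}r(s_t,a_t)-\sum_{t=0}^{T'-1}r(s'_t,a'_t).$$

The human has a reward function $r_*$ and a value function $V$, and follows the logit model. A choice of $h$ is recorded as $y=1$, a choice of $h'$ as $y=0$, and

$$\mathbb P(y=1\mid q)=\sigma\big(x_{r_*}(q)+V(s^+(q))-V(s^-(q))\big),\tag{1}$$

where $\sigma(z)=1/(1+e^{-z})$. The data consist of $n$ independent pairs $(q,y)$, with $q$ drawn from a distribution $\nu$. The two trajectories are shown in random order, so $\nu$ is invariant under swapping them.

The agent knows a finite set $\mathcal R$ of *candidates* that contains $r_*$. It knows neither $V$ nor $\nu$. The *span* of $V$ is $\max_s V(s)-\min_s V(s)$.

### 2.2 Separation

The queries must bear on the differences between candidates in a way that beliefs cannot mimic. We call a distribution $Q$ over queries *balanced* if $s^+(q)$ and $s^-(q)$ have the same distribution under $Q$. For balanced $Q$, the value terms in (1) average to zero whatever $V$ is.

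**Definition 1 (separation).** *The distribution $\nu$ separates $r$ from $r'$ with gap $\epsilon>0$ and coverage $\lambda>0$ if there is a balanced distribution $Q$ such that*

$$\lambda Q(q)\le\nu(q)\ \text{ for all } q\qquad\text{and}\qquad \mathbb E_Q[x_r(q)-x_{r'}(q)]\ge\epsilon .$$

Swapping the trajectories shows that this relation is symmetric. The distribution $Q$ may vary with the pair of candidates and is unknown to the agent. It need not include any query whose trajectories share a final state.

A condition of this kind is needed. Suppose $\nu$ has finite support and does not separate $r$ from $r'$ for any $\epsilon$ and $\lambda$. View each query as an edge from $s^-(q)$ to $s^+(q)$. The uniform distribution on a directed cycle is balanced, so $x_r-x_{r'}$ sums to zero around every cycle. It therefore equals $U(s^+)-U(s^-)$ for some function $U$, and the humans $(r,V)$ and $(r',V+U)$ generate identically distributed data.

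### 2.3 Sample Complexity

Fix positive numbers $B,\epsilon,\lambda$, and $M\ge\epsilon/2$. We call $(\nu,r_*,V)$ *admissible* if:

- $r_*\in\mathcal R$ and $V$ has span at most $B$;
- $|x_r(q)|\le M$ for all $r\in\mathcal R$ and all $q$ in the support of $\nu$;
- $\nu$ separates every two distinct candidates with gap $\epsilon$ and coverage $\lambda$.

**Definition 2 (sample complexity).** *Let $n_*(N,d)$ be the least $n$ with the following property. For every $(\mathcal S,\mathcal A,\mathcal R)$ with $|\mathcal S|=N$ and $|\mathcal R|\le 2^d$, some algorithm, given $n$ choices, outputs $r_*$ with probability at least $3/4$ under every admissible $(\nu,r_*,V)$.*

**Theorem 1 (staircase).** *Suppose $2B/\epsilon$ is not an integer, and let $k=\lceil 2B/\epsilon\rceil$. There is $\lambda_0>0$, depending only on $B$ and $\epsilon$, such that for each $\lambda\le\lambda_0$,*

$$c\,d^{1/k}N^{1-1/k}\ \le\ n_*(N,d)\ \le\ C\,d^{1/k}N^{1-1/k}$$

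*for all integers $d\ge1$ and $N\ge Cd$. The positive constants $c$ and $C$ depend only on $B,\epsilon,\lambda$, and $M$. The upper bound holds for every $\lambda>0$.*

The cost is a weighted geometric mean of the complexity $d$ of goals and the complexity $N$ of beliefs. The weights depend on $B$ and $\epsilon$ only through their ratio. The effect is therefore present even when all choice probabilities are close to $1/2$, so it is not caused by large values saturating the logistic function.

## 3 Reward Learning from Chains

### 3.1 Chains

A *chain* of length $k$ is a sequence of queries $(q_1,\dots,q_k)$ with $s^+(q_i)=s^-(q_{i+1})$ for each $i<k$. For a given chain, let $X_r=\sum_i x_r(q_i)$. Multiplying the odds of the $k$ choices gives

$$\log\frac{\mathbb P(y_1=\dots=y_k=1)}{\mathbb P(y_1=\dots=y_k=0)}=X_{r_*}+V(s^+(q_k))-V(s^-(q_1)).\tag{2}$$

The right side is within $B$ of $X_{r_*}$, however long the chain. Two candidates whose totals differ by more than $2B$ thus make incompatible predictions about unanimous outcomes.

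### 3.2 The Chain Test

The test has parameters $B$, $\epsilon$, a failure probability $\delta\in(0,1)$, and an integer $k$ with $k\epsilon>2B$. Set

$$\eta=(k\epsilon-2B)/2,\qquad L=\log(4|\mathcal R|/\delta).$$

Divide the data into $k$ batches of size $\lfloor n/k\rfloor$. We use only chains whose $i$th query comes from the $i$th batch. For each candidate $r$ and each challenger $r'\neq r$, proceed as follows.

1. Call a chain *decisive* if $X_{r'}-X_r\ge 2B+\eta$. Without looking at the choices, select decisive chains that share no data points until no more can be added. Let $m$ be their number.
2. Give each selected chain the score
$$W=\sigma(-X_r-B)\,\mathbf 1(\text{all its choices are }1)-\sigma(X_r+B)\,\mathbf 1(\text{all its choices are }0).$$
3. Reject $r$ if the scores sum to more than $\sqrt{mL/2}$.

A decisive chain can be found by dynamic programming across the batches. The running time is therefore polynomial in $n$ and $|\mathcal R|$.

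**Theorem 2 (chain test).** *Suppose $r_*\in\mathcal R$, $V$ has span at most $B$, and $k\epsilon>2B$.*

1. *For every $n$ and $\nu$, the test rejects $r_*$ with probability at most $\delta/4$.*
2. *Suppose also that $|x_r|\le M$ on the support of $\nu$ for all $r\in\mathcal R$. There is a constant $C$, depending only on $k,B,\epsilon$, and $M$, such that if*
$$n\ \ge\ \frac C\lambda\Big(L+L^{1/k}N^{1-1/k}\Big),\tag{3}$$
*then with probability at least $1-3\delta/4$ the test rejects every candidate that $\nu$ separates from $r_*$ with gap $\epsilon$ and coverage $\lambda$.*

The main work is to show that the data contain many disjoint decisive chains. This must hold even when states have very unequal probabilities and many individual queries point the wrong way.

The proof uses the choice probabilities in only two ways: the log-odds in (2) are within $B$ of $X_{r_*}$, and each choice has probability at least $\sigma(-M-B)$. Suppose $r_*\in\mathcal R$ only approximates the human's reward, with error at most $\zeta$ in each $x_{r_*}(q)$. The theorem then holds with $B+k\zeta$ in place of $B$. Bounded linear reward classes can thus be handled through a $\zeta$-net, whose logarithmic size is proportional to the number of parameters.

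### 3.3 Unknown Span

The agent need not know how strongly beliefs influence the human. It can select the candidate that relies least on beliefs to explain the data.

Fix an enumeration $(B_i,\epsilon_i)$, $i\ge1$, of the pairs of positive rationals. For each $i\le n$, run the chain test with parameters $B_i$, $\epsilon_i$, $2^{-i}\delta$, and $k_i=\lfloor 2B_i/\epsilon_i\rfloor+1$. Assign to each candidate the largest $B_i$ among the tests that reject it, or zero if none does. The *least-span rule* outputs a candidate with the smallest assigned number.

**Corollary 1 (adaptivity).** *Let $(\nu,r_*,V)$ be admissible and let $k=\lfloor 2B/\epsilon\rfloor+1$. If (3) holds with a sufficiently large constant $C$, depending only on $B,\epsilon$, and $M$, then the least-span rule outputs $r_*$ with probability at least $1-\delta$.*

### 3.4 Maximum Likelihood

Fitting a tabular value function alongside the reward does not attain these rates, even when the correct bound on the span is imposed.

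**Proposition 1 (failure of maximum likelihood).** *Suppose $\epsilon<2B$. There are positive constants $\lambda,c,n_0$ such that, for every sufficiently large $N$, some admissible instance with two candidates has the following properties whenever $n_0\le n\le cN$.*

1. *The supremum of the likelihood over all value functions is the same for both candidates.*
2. *With probability at least $3/4$, the maximum of the likelihood over value functions of span at most $B$ is strictly larger for the wrong candidate.*

## 4 Limits of Reward Learning

The chain test ignores most of the data. One might hope to do better by using repeated queries, branching configurations, or the frequencies of states. We now show that this gains at most a constant factor in the worst case.

### 4.1 Lower Bounds

We call $(r,V)$ *coherent* if there are a policy and a transition matrix under which the stationary distribution is unique, the average reward is zero, and

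$$V(s)=\lim_{\gamma\uparrow1}\mathbb E\Big[\sum_{t\ge0}\gamma^t r(S_t,A_t)\,\Big|\,S_0=s\Big].$$

A human with a coherent pair ranks partial trajectories by their imagined continuations, as the alignment axiom of Marklund and Van Roy (2024) requires.

**Theorem 3 (lower bounds).** *Let $k\ge1$. In each of the following cases, $n_*(N,d)\ge c\,d^{1/k}N^{1-1/k}$ for all $\lambda\le\lambda_0$, $d\ge1$, and $N\ge Cd$.*

1. *$(k-1)\epsilon<2B$. Here $c,C,\lambda_0>0$ depend only on $k,B,\epsilon$.*
2. *$k\ge2$ and $(k-1)\epsilon\le B/2$. Here one can take $c=1/1400$, $C=16k$, and $\lambda_0=1/64$.*
3. *$k\ge3$ is odd and $\epsilon$ is sufficiently small given $k$ and $B$. Here the constants of case 2 apply, and the bound holds even if the agent is told $\nu$.*

*In all cases the hard instances have a coherent human, and each query consists of two independent rollouts of a fixed policy from a common random start state.*

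Case 1 locates the steps of the staircase exactly. Case 2 shows that tiny coverage is not the source of the difficulty: fixing $\lambda=1/64$ moves each step by a factor of at most four. Its constant $c$ does not depend on $k$, so linearly many choices are needed once $B/\epsilon\ge2\log N$. Case 3 shows that even full knowledge of the query distribution does not keep the exponent bounded away from one.

### 4.2 Why Smaller Configurations Do Not Help

Return to the courier, and draw each query as an edge from the end of the side road to the end of the highway. Around a directed cycle the values cancel, so choices on a cycle reveal the goal. Along a short path, a sloping value function can imitate the opposite goal.

An agent that sees only a few edges cannot tell which of these it is looking at. Take a cycle with $k$ edges together with a path with $k-2$ edges. They contain every connected configuration of fewer than $k$ edges exactly as often as does a single path with $2k-2$ edges. We use identities of this kind to build two environments, with opposite goals, in which any $k-1$ choices have the same distribution. We then fill the state space with many independent copies. The agent learns nothing until some copy is queried $k$ times.

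## 5 Closing Remarks

Goals can be disentangled from beliefs with far fewer choices than there are states. What the agent needs is enough data to assemble chains over which differences in reward outweigh the span of the value function.

Model (1) is a Bradley–Terry model with covariates, in which the values are incidental parameters in the sense of Neyman and Scott (1948). Dong et al. (2024) and Yan (2025) analyze joint maximum likelihood for such models as the number of items grows. Their guarantees concern well-connected comparison graphs, with more comparisons than items.

Conditional likelihood eliminates incidental parameters exactly (Chamberlain, 1980; Graham, 2017). Dano et al. (2025) give a general account. In our model that approach uses cycles in the comparison graph, and (2) for a closed chain is the classical identity behind it. Sparse data may contain no informative cycle, as in Proposition 1. Using open chains, with a bounded remainder, is what allows a sublinear rate for every separating query distribution.

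Other problems also permit estimating a simple quantity before the surrounding model can be learned (Kong and Valiant, 2018). Closest in technique is the work of Fei (2026), who shows that testing whether an edge distribution avoids a fixed tree with $k$ edges takes order $N^{1-1/k}$ samples. Our Lemma 1 is a relative of the birthday-paradox lemmas used there. In our problem no subgraph is prescribed, the labels are noisy, and the relevant $k$ has to be derived from the choice model. Our lower bounds follow the general method of matching small-sample statistics (Raskhodnikova et al., 2009; Valiant, 2011). They also use standard identities for graph homomorphisms (Lovász, 2012).

Several questions remain. When $2B/\epsilon$ is an integer, our bounds place the rate between the two adjacent steps without determining it. The constants in the upper bound grow rapidly with $k$, $M$, and $B$, and the algorithm enumerates the candidates. The upper bound also relies on the logit model. Finally, the results concern passively sampled queries in the worst case. An agent that can design informative pairs with a common final state avoids the dependence on $N$, and Theorem 1 measures how much that ability can be worth.

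## A Proofs

### A.1 Disjoint Chains

We use Janson's inequality (Janson et al., 2000, Theorem 2.14). Consider a random set whose elements are included independently, and let $Z$ count the members of a finite family of sets that it contains. Let $\bar\Delta$ be the sum, over ordered pairs of intersecting members, including equal pairs, of the probability that both are contained. Then

$$\mathbb P(Z=0)\le\exp\big(-(\mathbb EZ)^2/(2\bar\Delta)\big).$$

Let $Q$ be balanced, and let $\mu$ be the common distribution of $s^+$ and $s^-$. Draw $q_1\sim Q$, and draw each $q_{i+1}$ from $Q$ conditioned on $s^-(q_{i+1})=s^+(q_i)$. This defines a distribution on chains,

$$Q_k(q_1,\dots,q_k)=\frac{\prod_{i=1}^kQ(q_i)}{\prod_{i=1}^{k-1}\mu(s^+(q_i))}.$$

Because $Q$ is balanced, each $q_i$ has distribution $Q$.

**Lemma 1.** *Let $\mathcal G$ be a set of chains with $Q_k(\mathcal G)\ge\rho>0$. Let $k$ batches of queries be independent Poisson processes with intensity $2tQ$. The probability that some set of at most $a$ data points meets every chain of $\mathcal G$ present in the data is at most*

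$$2^a\exp\left(-\frac{(\rho t/4)^k}{2(N+t)^{k-1}}\right).$$

*Proof.* Delete each data point independently with probability $1/2$. The remaining batches have intensity $tQ$. If a set as in the statement exists, then no chain of $\mathcal G$ survives with conditional probability at least $2^{-a}$. It thus suffices to bound, by the exponential factor, the probability that batches of intensity $tQ$ contain no chain of $\mathcal G$.

We first split up frequently visited states. Give each state $s$ with $\mu(s)>0$ a total of $\lceil t\mu(s)\rceil$ clones. Mark each data point with independent uniform clones of its two final states. The distribution of marked queries is balanced over at most $N+t$ clones, each of mass at most $1/t$. Its chain distribution becomes $Q_k$ when marks are erased, and every marked chain is a chain. We may therefore assume that there are at most $N+t$ states and that $t\mu(s)\le1$ for all $s$.

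The events "batch $i$ contains $q$" are independent across $(i,q)$. Since $tQ(q)\le1$, their probabilities $\pi(q)=1-e^{-tQ(q)}$ lie between $tQ(q)/2$ and $tQ(q)$. Let $Z$ count the chains of $\mathcal G$ that are present, and write $\mu_i=\mu(s^+(q_i))$. Hölder's inequality with $k$ factors gives

$$\rho^k\le\mathbb E_{Q_k}\Big[\mathbf 1_{\mathcal G}\prod_{i<k}\mu_i\Big]\prod_{i<k}\mathbb E_{Q_k}[1/\mu_i]\le(N+t)^{k-1}\sum_{\mathcal G}\prod_{i=1}^kQ(q_i).$$

Hence $\mathbb EZ\ge(\rho t/2)^k/(N+t)^{k-1}$.

To bound $\bar\Delta$, fix a chain, a nonempty set $J$ of positions, and some $i_0\in J$. Consider the sum of $\prod_{i\notin J}\pi(q'_i)$ over chains $(q'_1,\dots,q'_k)$ that agree with the fixed chain exactly on $J$. For each $i\notin J$, keep only the constraint linking $q'_i$ to its neighbor on the side of $i_0$. The sum of $\pi(q)$ over queries with a prescribed $s^+$, or with a prescribed $s^-$, is at most one. Summing from the outermost positions inward shows that the whole sum is at most one.

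There are fewer than $2^k$ sets $J$, so $\bar\Delta\le2^k\,\mathbb EZ$. Janson's inequality gives $\mathbb P(Z=0)\le\exp(-\mathbb EZ/2^{k+1})$, as required. If $\mathcal G$ is infinite, apply this inequality to finite subsets and pass to the limit. ∎

### A.2 The Chain Test

*Proof of Theorem 2.* Fix a candidate $r$ and a challenger $r'$, and condition on the queries. The scores of the selected chains are independent, and each lies in an interval of length one. For one chain, let $p$ be the probability that all its choices are $1$, and let $\ell$ be the log-odds in (2). Since $\sigma(z)/\sigma(-z)=e^z$,

$$\mathbb EW=\sigma(-X_r-B)\,p\,\big(1-e^{X_r+B-\ell}\big).\tag{4}$$

If $r=r_*$, then $\ell\le X_r+B$ and $\mathbb EW\le0$. By Hoeffding's inequality, each challenger causes rejection with probability at most $e^{-L}$. Statement 1 follows because $|\mathcal R|e^{-L}=\delta/4$.

For Statement 2, let $r$ be separated from $r_*$ and take the challenger $r'=r_*$. A decisive chain has $\ell\ge X_{r_*}-B\ge X_r+B+\eta$. By (4),

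$$\mathbb EW\ge\kappa:=\sigma(-kM-B)\,\sigma(-M-B)^k\,(1-e^{-\eta}).$$

If $m\ge2L/\kappa^2$, the expected total score is at least $2\sqrt{mL/2}$. Hoeffding's inequality then shows that $r$ escapes rejection with probability at most $e^{-L}$.

It remains to bound the probability that $m<2L/\kappa^2$. Let $Q$ be a balanced distribution with $\lambda Q\le\nu$ and $\mathbb E_Q[x_{r_*}-x_r]\ge\epsilon$. Under $Q_k$, the difference $X_{r_*}-X_r$ has mean at least $k\epsilon=2B+2\eta$ and never exceeds $2kM$. The decisive chains therefore have probability at least $\rho:=\eta/(2kM)$.

Let $b=\lfloor n/k\rfloor$ and $t=\lambda b/8$. Regard each query as drawn from $Q$ with probability $\lambda$ and from a residual distribution otherwise. Extend each batch to an infinite sequence, take an initial segment of independent $\mathrm{Poisson}(b/4)$ length, and keep the queries drawn from $Q$. This yields independent Poisson processes of intensity $2tQ$. A Chernoff bound gives $\mathbb P(\mathrm{Poisson}(b/4)>b)\le e^{-b/2}$. So, except with probability $ke^{-b/2}$, these processes are contained in the actual batches.

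The selected family is maximal, so its $km$ data points meet every decisive chain. Lemma 1 with $a=2kL/\kappa^2$ gives

$$\mathbb P(m<2L/\kappa^2)\le ke^{-b/2}+2^{2kL/\kappa^2}\exp\left(-\frac{(\rho t/4)^k}{2(N+t)^{k-1}}\right).\tag{5}$$

Set $A=6k(8/\rho)^k/\kappa^2$ and $C=16kA$. Since $b\ge n/(2k)$, condition (3) implies

$$t\ge\max\big\{AL,\ (AL)^{1/k}N^{1-1/k}\big\},$$

and hence $t^k/\max(N,t)^{k-1}\ge AL$. The fraction in the exponent of (5) is then at least $3kL/\kappa^2$, so the second term is at most $e^{-L}$. The first term is also at most $e^{-L}$, because $b\ge8AL\ge2(L+\log k)$.

Thus $r$ escapes rejection with probability at most $3e^{-L}$. A union bound over $r$ completes the proof. ∎

*Proof of Corollary 1.* Since $k-1\le2B/\epsilon<k$, there is an index $i_0$, depending only on $B$ and $\epsilon$, with $B_{i_0}>B$, $\epsilon_{i_0}\le\epsilon$, and $k_{i_0}=k$. For large enough $C$, we have $n\ge i_0$ and Statement 2 of Theorem 2 applies to test $i_0$. With probability at least $1-3\delta/4$, every wrong candidate is therefore assigned a number at least $B_{i_0}$.

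By Statement 1, the probability that any test with $B_i\ge B$ rejects $r_*$ is at most $\sum_i2^{-i}\delta/4\le\delta/4$. Otherwise $r_*$ is assigned a number at most $B$. ∎

### A.3 From Indistinguishable Gadgets to Lower Bounds

A *gadget* is a finite directed graph, without loops or repeated edges, together with a function $U$ from its vertices to $[-B/2,B/2]$. An *observation under sign* $\omega\in\{+1,-1\}$ consists of a uniformly random edge $(u,u')$ and a binary label. The label equals $1$ with probability

$$\sigma\big(\omega\epsilon/2+U(u')-U(u)\big),$$

which we call the probability of that edge.

**Definition 3 (twins).** *Two random gadgets $H_+$ and $H_-$, with a common fixed vertex set and a common fixed number of edges, are $j$-twins if $j$ observations from one draw of $H_+$ under sign $+1$ have the same distribution as $j$ observations from one draw of $H_-$ under sign $-1$. Observations are independent given the draw.*

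The *size* $w$ of the twins is the number of vertices plus the number of edges. They have *cycle fraction* $\phi$ if, in every draw, some union of disjoint directed cycles includes at least a fraction $\phi$ of the edges.

**Lemma 2.** *Suppose there are $(k-1)$-twins of size $w$ and cycle fraction $\phi>0$. Then, for $\lambda\le\phi/16$ and $N\ge2dw$,*

$$n_*(N,d)\ge\frac{k}{174\,w}\,d^{1/k}N^{1-1/k}.$$

*The instances have the form described at the end of Theorem 3. If all draws of both twins have the same edge set, the instances can be chosen to share a single $\nu$.*

*Proof.* We construct a random instance, check that it is admissible, and bound the probability of success on it.

**Environment.** Let $m=\lfloor(N-2)/(dw)\rfloor$, so that $m\ge N/(4dw)$. Form $d$ blocks of $m$ copies each. Each copy has one state per gadget vertex and one *start state* per gadget edge. Add two states, win and lose, and pad with unused states to reach $N$. The actions are $0$ and $1$.

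Let $\Omega\subseteq\{+1,-1\}^d$ be a maximal set whose elements differ pairwise in more than $d/4$ coordinates. The Hamming balls of radius $d/4$ around its elements cover the cube. By Hoeffding's inequality, each ball contains at most a fraction $e^{-d/8}$ of the cube. Hence $|\Omega|\ge e^{d/8}$, and in particular $|\Omega|\ge2$.

For $\omega\in\Omega$, the candidate $r_\omega$ pays $\omega_i\epsilon/2$ for action $1$ at the start states of block $i$. It pays $B/2$ at win, $-B/2$ at lose, and zero otherwise.

Draw $\omega$ uniformly from $\Omega$ and set $r_*=r_\omega$. For each copy in block $i$, independently draw a gadget from $H_{\omega_i}$, and match its edges to the copy's start states by a uniformly random bijection. If the edge set is the same in all draws, use a fixed bijection instead. From the start state of edge $(u,u')$, action $0$ leads to $u$ and action $1$ leads to $u'$. A query selects a uniform start state and makes two independent one-step rollouts of the uniform policy.

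**Beliefs.** Set $V=U$ on gadget vertices, $V(\text{win})=B/2$, $V(\text{lose})=-B/2$, and $V=0$ elsewhere. The human imagines that action $0$ is always taken and that every state leads to win or lose. The imagined probability of win is $1/2+U(u)/B$ from a vertex $u$, and $1/2$ from any other state. This chain has a unique stationary distribution and zero average reward. Expected rewards vanish from time two onward, and the first two sum to $V$. Thus $(r_\omega,V)$ is coherent.

**Admissibility.** The span of $V$ is $B$, and $|x_r|\le\epsilon/2\le M$. Take distinct $\omega',\omega''\in\Omega$, and consider the designated cycle edges in the blocks where they differ. For each such edge, take the query comparing the two actions, with action $1$ first if $\omega'_i=+1$ and second otherwise. The uniform distribution on these queries is balanced. They are equally likely under $\nu$ and have total probability at least $\frac14\cdot\phi\cdot\frac14$. On each of them $x_{r_{\omega'}}-x_{r_{\omega''}}=\epsilon$. So the candidates are separated with gap $\epsilon$ and coverage $\phi/16$.

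**Probability of success.** Condition on the assignment of the $n$ data points to copies. This assignment is uniform and independent of $\omega$. Given the assignment and $\omega$, different copies generate independent data.

The data in a copy can be generated from gadget observations without knowing the sign. The actions are fair coins. If they differ, the choice is read from the label, and otherwise it is a fair coin. Distinct observed edges receive distinct uniformly random start states, or their fixed start states if the bijection is fixed. It follows that the data in a copy with at most $k-1$ queries have the same distribution under both signs.

Let $J$ be the set of blocks in which some copy receives at least $k$ queries. The conditional distribution of the data depends on $\omega$ only through its coordinates in $J$. Among the $\omega$ that share these coordinates, the conditional success probabilities of any algorithm sum to at most one. Its overall success probability is therefore at most $\mathbb E[2^{|J|}]/|\Omega|$.

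For a set $I$ of blocks, the event $I\subseteq J$ requires, for each block of $I$, a copy and $k$ data points assigned to it. These sets of data points are disjoint. A union bound gives $\mathbb P(I\subseteq J)\le\tau^{|I|}$, where

$$\tau=m\binom nk(dm)^{-k}\le m\left(\frac{en}{kdm}\right)^k.$$

Summing over $I$ gives $\mathbb E[2^{|J|}]\le(1+\tau)^d$. If $\tau\le1/16$, this is at most $e^{d/16}\le|\Omega|^{1/2}$, and the success probability is at most $2^{-1/2}<3/4$. An algorithm that succeeds on every admissible instance must therefore have $\tau>1/16$. This implies

$$n>\frac{k}{16e}\,d\,m^{1-1/k}\ge\frac{k}{64e\,w}\,d^{1/k}N^{1-1/k},$$

and $64e<174$. ∎

### A.4 Counting Patterns

A *pattern* $F$ is a directed multigraph with no isolated vertices whose edges are labeled $0$ or $1$. Loops are allowed. Let $H$ be a directed graph with edge probabilities $p$. Set $K_1=p$ and $K_0=1-p$ on the edges of $H$, and let both vanish on other pairs of vertices. Define

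$$\hom(F,H)=\sum_\psi\ \prod_{(u,u',y)\in F}K_y\big(\psi(u),\psi(u')\big),$$

where $\psi$ ranges over maps from the vertices of $F$ to those of $H$. Let $\mathrm{inj}(F,H)$ be the same sum over injective maps.

**Lemma 3.** *Let $H_+$ and $H_-$ be fixed gadgets, under signs $+1$ and $-1$, with the same number $v$ of vertices and the same number $E$ of edges. Suppose $\hom(F,H_+)=\hom(F,H_-)$ for every connected pattern $F$ with at most $j$ edges. Then uniformly random relabelings of their vertices are $j$-twins.*

*Proof.* Since $\hom$ is multiplicative over the components of $F$, the equality holds for all patterns with at most $j$ edges. Also, $\hom(F,H)$ is the sum of $\mathrm{inj}(F',H)$ over the patterns $F'$ obtained by partitioning the vertices of $F$ and merging each part. Merging preserves the number of edges. Induction on the number of vertices gives $\mathrm{inj}(F,H_+)=\mathrm{inj}(F,H_-)$ for all patterns with at most $j$ edges.

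A sequence of $j$ observations forms a pattern $F$, say on $v_F$ vertices. Under a random relabeling of $H$, the probability of this sequence is $\mathrm{inj}(F,H)\,(v-v_F)!/(v!\,E^j)$. It is thus the same for both gadgets. ∎

Write $\mathsf P_\ell(p)$ and $\mathsf C_\ell(p)$ for the directed path and the directed cycle with $\ell$ edges, each of probability $p$. The path $\mathsf P_0$ is a single vertex.

Call a connected pattern *graded* if its vertices can be given integer levels that increase by one along every edge. Its *height* $\mathrm{ht}(F)$ is the difference between its highest and lowest levels. Let $f_F(p)=p^{a_1}(1-p)^{a_0}$, where $a_y$ is the number of edges labeled $y$.

**Lemma 4.** *Let $k\ge2$, let $F$ be a connected pattern with at most $k-1$ edges, and let $\ell\ge k-2$. If $F$ is graded, then*

$$\hom(F,\mathsf C_k(p))=k\,f_F(p),\qquad\hom(F,\mathsf P_\ell(p))=\big(\ell+1-\mathrm{ht}(F)\big)f_F(p).$$

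*Otherwise both quantities are zero.*

*Proof.* If $F$ is graded, a contributing map is determined by the image of its lowest level. There are $k$ possibilities in the cycle and $\ell+1-\mathrm{ht}(F)$ in the path. The latter number is nonnegative because $\mathrm{ht}(F)\le k-1$.

If $F$ is not graded, its underlying multigraph has a cycle with unequal numbers of forward and backward edges. The difference is at most $k-1$ in absolute value, so it is nonzero modulo $k$. Hence no map into the path or the cycle contributes. ∎

### A.5 The Lower Bounds and the Staircase

Below, sums of gadgets denote disjoint unions. For connected $F$, the quantity $\hom(F,\cdot)$ is additive over such unions. Let $p_\pm=\sigma(\pm\epsilon/2)$.

*Proof of Theorem 3.* By Lemma 2, it suffices to construct $(k-1)$-twins in each case.

**Case 1.** If $k=1$, a directed cycle with $U=0$ serves as both twins. Otherwise let $j=k-1$, and consider

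$$I=\big\{p:\ |\sigma^{-1}(p)|<B/j-\epsilon/2\big\}.$$

This is a nonempty open interval because $j\epsilon<2B$. For $p\in I$, the paths $\mathsf P_j(p)$ and $\mathsf P_{j-1}(p)$ can be realized under either sign. Indeed, the required increment of $U$ along an edge is $\sigma^{-1}(p)\mp\epsilon/2$, which has absolute value less than $B/j$. The cycle $\mathsf C_k(p_\pm)$ is realized under sign $\pm1$ by $U=0$.

Consider the map $\Phi(p_1,\dots,p_j)=(\sum_ip_i^a)_{a=1}^j$. At a point $p'\in I^j$ with distinct coordinates, its Jacobian is a nonsingular scaled Vandermonde matrix. By the inverse function theorem, for a sufficiently large integer $K$ there is $p\in I^j$ with

$$\Phi(p)-\Phi(p')=K^{-1}\big(p_-^a-p_+^a\big)_{a=1}^j.$$

Consequently, every polynomial $f$ of degree at most $j$ satisfies

$$f(p_+)-f(p_-)+K\sum_{i=1}^j\big(f(p_i)-f(p_i')\big)=0.\tag{6}$$

Define

$$H_+=\mathsf C_k(p_+)+kK\sum_{i=1}^j\big(\mathsf P_j(p_i)+\mathsf P_{j-1}(p_i')\big),$$

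$$H_-=\mathsf C_k(p_-)+kK\sum_{i=1}^j\big(\mathsf P_j(p_i')+\mathsf P_{j-1}(p_i)\big).$$

These gadgets have equal numbers of vertices and of edges. Let $F$ be a connected pattern with at most $j$ edges. If $F$ is not graded, both of its counts vanish by Lemma 4. If it is graded, that lemma shows that $\hom(F,H_+)-\hom(F,H_-)$ is $k$ times the left side of (6) with $f=f_F$, and so is zero. Lemma 3 now yields $j$-twins. Their size and positive cycle fraction depend only on $k$, $B$, and $\epsilon$.

**Case 2.** Define

$$H_\pm=\mathsf C_k(p_\pm)+\mathsf P_{k-2}(p_\pm)+\mathsf P_{2k-2}(p_\mp).$$

Under sign $\pm1$, take $U=0$ on the first two components. On the third, let $U$ change by $\mp\epsilon$ along each edge, which is possible because $(2k-2)\epsilon\le B$. For a graded connected pattern with at most $k-1$ edges, Lemma 4 gives

$$\hom(F,H_\pm)=\big(2k-1-\mathrm{ht}(F)\big)\big(f_F(p_+)+f_F(p_-)\big).$$

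For an ungraded one, both counts vanish. Lemma 3 yields $(k-1)$-twins with $4k-2$ vertices and $4k-4$ edges, of which $k$ form a cycle. Lemma 2 with $w\le8k$ and $\phi=1/4$ gives the stated constants.

**Case 3.** Since $k$ is odd, there is an odd monic polynomial $g$ of degree $k$ with distinct real roots $z_i^0\in(-1/2,1/2)$. Take the roots close enough to zero that $\sum_i|\sigma^{-1}(1/2+z_i^0)|<B$.

For $\omega=\pm1$, set $\theta=\omega\,g(1/2)\tanh(k\epsilon/4)$. For small $\epsilon$, the polynomial $g-\theta$ has $k$ real roots $z_i$ close to the $z_i^0$. Let $p_i=1/2+z_i$. Evaluating $g-\theta$ at $-1/2$ and at $1/2$ gives

$$\prod_ip_i=g(1/2)+\theta,\qquad\prod_i(1-p_i)=g(1/2)-\theta.$$

Hence $\sum_i\sigma^{-1}(p_i)=\omega k\epsilon/2$.

Let $H_\omega$ be a fixed directed cycle with $k$ edges, to which the probabilities $p_1,\dots,p_k$ are assigned in uniformly random order. The required increments $\sigma^{-1}(p_i)-\omega\epsilon/2$ sum to zero. For small $\epsilon$, their absolute values sum to less than $B$. They are therefore realized by some $U$ with values in $[-B/2,B/2]$.

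The probability of any sequence of $k-1$ observations is a symmetric polynomial of degree at most $k-1$ in $z_1,\dots,z_k$. It is thus determined by the first $k-1$ elementary symmetric polynomials of these roots, which do not depend on $\theta$. So $H_+$ and $H_-$ are $(k-1)$-twins with a common fixed edge set, $w=2k$, and $\phi=1$. Lemma 2 applies with a single $\nu$. ∎

*Proof of Theorem 1.* We have $(k-1)\epsilon<2B<k\epsilon$. The lower bound is case 1 of Theorem 3. For the upper bound, run the chain test with $\delta=1/4$ and output a candidate that is not rejected, if there is one. Here $L\le4d$, so for $d\le N$ we have $L+L^{1/k}N^{1-1/k}\le8d^{1/k}N^{1-1/k}$. Theorem 2 completes the proof. ∎

### A.6 Maximum Likelihood

*Proof of Proposition 1.* Let

$$\beta=\log\sigma(B+\epsilon/2)-\log\sigma(B-\epsilon/2),\qquad\xi=\beta\big(1-2\sigma(\epsilon/2-B)\big).$$

Both are positive. Fix an integer $K\ge32$ with $16\epsilon/K<\xi/4$, and let $\ell=\lfloor(N-2)/(3K)\rfloor$.

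Build an environment as in Lemma 2 from a single gadget. The gadget consists of a cycle with $\ell$ edges, on which $U=0$, and $(K-1)\ell$ isolated edges, along each of which $U$ falls by $B$. The candidates $r_+$ and $r_-$ correspond to the two signs, and $r_*=r_+$. A query selects a uniform edge and compares its two actions in random order. This instance is admissible with $\lambda=1/(2K)$. With $c=1/(4K)$ and $N$ large, $n\le cN$ implies $n<\ell$.

Some edge of the cycle is then unsampled, so the sampled edges form disjoint paths. There is therefore a function $U'$ that increases by $\epsilon$ along every sampled edge. For every $V$, the pairs $(r_+,V)$ and $(r_-,V+U')$ have the same likelihood. This proves Statement 1.

For Statement 2, shifting $V$ by a constant lets us restrict to values in $[-B/2,B/2]$. Let $\Lambda$ be the maximal log-likelihood under $r_+$ minus that under $r_-$. Call a data point *lone* if it is the only one on an isolated edge. Each lone point is fitted separately from all other data. It contributes $\beta$ to $\Lambda$ if action $1$ is chosen and $-\beta$ otherwise. Action $1$ is chosen with probability $\sigma(\epsilon/2-B)$, so the mean contribution is $-\xi$. Since $\log\sigma$ is $1$-Lipschitz, the remaining points together contribute at most $\epsilon$ times their number.

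The expected number of remaining points is at most $n\big(1/K+n/(K\ell)\big)\le2n/K$. By Markov's inequality, with probability at least $7/8$ there are at most $16n/K$ of them, and hence at least $n/2$ lone points. Given such queries and $n\ge n_0$, Hoeffding's inequality shows that the lone points contribute at most $-\xi n/4$ with probability at least $7/8$. When both events occur,

$$\Lambda\le-\xi n/4+16\epsilon n/K<0.\qquad∎$$
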